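\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof of the Formula for Gaussian Data Privacy\\
Under Linear Function Recoverability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user holds a standard Gaussian vector and must report a linear function of
it to a querier, within a given mean-square error. The user wants the
querier's error in estimating the vector itself to be as large as possible.
Nageswaran determined this largest error exactly. We give a short,
self-contained proof of that result. The converse follows from convexity of
the square, applied to an explicit linear estimator. Achievability follows by
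tossing a coin between two truncations of a singular value decomposition.
Neither part requires a minimum mean-square error estimator to be computed.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A querier asks a user for a linear function $AX$ of the user's data $X$, a
standard Gaussian random variable (rv) in $\mathbb{R}^n$. The response may be
randomized, but its mean-square distance from $AX$ must not exceed $\rho$. Its
privacy is the minimum mean-square error (MMSE) with which $X$ can be
estimated from it. Nageswaran~\cite{Nages23} proved that the largest possible
privacy is a piecewise affine function of $\rho$, given explicitly by the
singular values of $A$.

Our contribution is a simpler proof of this theorem, for every $A$ and $\rho$
that it covers. The proof in~\cite{Nages23}, the only earlier one known to us,
starts with two reduction lemmas. The second of them modifies the response
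component by component and uses data processing for MMSE. The converse then
evaluates a pseudoinverse estimator and bounds a linear program. Achievability
extends a scheme of Wu and Verd\'u~\cite{Wu12}, consisting of attenuation and
added Gaussian noise, and finds its MMSE by a covariance matrix calculation.
We replace the reductions and the linear program by one scalar inequality,
which applies to an arbitrary response as it stands. We replace the MMSE
calculation by a count of the coordinates that the response leaves out.

The model is a Gaussian version of the finite-valued one in~\cite{Nages19}; a
related tradeoff between two MMSEs is studied in~\cite{Asoodeh16}.
From~\cite{Nages23} we keep the singular coordinates, the idea of testing a
response with a linear estimator, and the rule of concealing the smallest
singular values first. The truncations used below are what the scheme
of~\cite{Nages23} becomes at the corners of the privacy curve.

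Closely related work concerns Gaussian signaling with quadratic costs.
Tamura~\cite{Tamura12} showed that a linear disclosure is optimal, by means of
a semidefinite program for the covariance of the conditional mean.
Kaz{\i}kl{\i}, Gezici and Y\"uksel~\cite{Kazikli20} applied this to a weighted
difference of utility and privacy errors. Massicot and
Langbort~\cite{Massicot23} use mixtures of projections as well as threshold
policies. That theory offers another route to the theorem, through a
Lagrangian, whereas our proof needs neither the conditional mean nor the
program. Two further ingredients are borrowed. The coin toss is ordinary
time-sharing, and the weights in our estimator are known as filter factors in
the regularization of inverse problems; see, e.g.,~\cite{Fuhry12}.

Section~\ref{sec:prelim} recalls the model. Section~\ref{sec:privacy} states
and proves the theorem, and Section~\ref{sec:discussion} comments on the
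argument.

\section{Preliminaries}
\label{sec:prelim}

The setting is that of~\cite{Nages23}. The data is
$X\sim\mathcal{N}(\mathbf{0},I_n)$, and $A\in\mathbb{R}^{m\times n}$ is a fixed
matrix of rank $r\geq1$. A \emph{query response} (QR) is any
$\mathbb{R}^m$-valued rv $Z$, specified by a conditional distribution
$P_{Z|X}$. Fix $\rho\geq0$.

\begin{definition}
A \emph{$\rho$-QR} is a QR $Z$ for which
$\E\left[\|AX-Z\|^2\right]\leq\rho$.
\end{definition}

\begin{definition}
The \emph{privacy} of a $\rho$-QR $Z$ is
$\pi_\rho(Z)\triangleq\inf_g\E\left[\|X-g(Z)\|^2\right]$, where $g$ ranges over
the Borel maps from $\mathbb{R}^m$ to $\mathbb{R}^n$.
\end{definition}

\begin{definition}
\emph{$\rho$-privacy}, written $\pi(\rho)$, is the supremum of $\pi_\rho(Z)$
over all $\rho$-QRs $Z$.
\end{definition}

\section{$\rho$-Privacy}
\label{sec:privacy}

Take a singular value decomposition
\[
A=\sum_{i=1}^r s_iu_iv_i^T,\qquad 0<s_1\leq\cdots\leq s_r,
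\]
where $u_1,\ldots,u_r$ are orthonormal in $\mathbb{R}^m$ and $v_1,\ldots,v_n$
is an orthonormal basis of $\mathbb{R}^n$. Coordinates in $\mathbb{R}^n$ always
refer to this basis. The coordinates $X_i\triangleq v_i^TX$ of the data are
independent $\mathcal{N}(0,1)$ rvs. Put $\rho_0\triangleq0$ and
$\rho_j\triangleq s_1^2+\cdots+s_j^2$ for $j=1,\ldots,r$.

\begin{theorem}[Nageswaran~{\cite[Theorem 1]{Nages23}}]
\label{thm:main}
For every $\rho\geq0$,
\begin{equation}
\label{eq:main}
\pi(\rho)=n-r+\min\left\{\frac{\rho}{s_1^2},\ 1+\frac{\rho-\rho_1}{s_2^2},\
\ldots,\ r-1+\frac{\rho-\rho_{r-1}}{s_r^2},\ r\right\}.
\end{equation}
\end{theorem}

\noindent\textit{Remarks}:
\begin{enumerate}[(i)]
\item The proof also identifies the smallest term in~\eqref{eq:main}. The graph
of $\pi$ joins the points $(\rho_j,\,n-r+j)$, $j=0,\ldots,r$, by line segments
and then stays at height $n$.
\item The proof uses only that $X_1,\ldots,X_n$ are independent, with mean $0$
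and variance $1$.
\end{enumerate}

\medskip
\noindent\textit{Proof of Theorem~\ref{thm:main}}: For the converse, let $Z$ be
any $\rho$-QR. The estimator $g=\mathbf{0}$ gives $\pi_\rho(Z)\leq n$, which is
the bound from the last term in~\eqref{eq:main}. For the $k$th term,
$1\leq k\leq r$, use
\[
g_k(z)\triangleq\sum_{i=1}^r a_i\,\frac{u_i^Tz}{s_i}\,v_i,
\qquad a_i\triangleq\min\left\{1,\frac{s_i^2}{s_k^2}\right\}.
\]
Let $W_i\triangleq u_i^T(AX-Z)=s_iX_i-u_i^TZ$, so that
$\sum_{i=1}^r\E[W_i^2]\leq\rho$. For $i>r$, the $i$th coordinate of $X-g_k(Z)$
is $X_i$. For $i\leq r$ it is $(1-a_i)X_i+a_iW_i/s_i$, and by convexity of the
square,
\begin{equation}
\label{eq:convex}
\left((1-a_i)X_i+a_i\frac{W_i}{s_i}\right)^2
\leq(1-a_i)X_i^2+a_i\frac{W_i^2}{s_i^2}
\leq(1-a_i)X_i^2+\frac{W_i^2}{s_k^2}.
\end{equation}
Taking expectations and summing over the coordinates gives the required bound:
\begin{equation}
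\label{eq:converse}
\E\left[\|X-g_k(Z)\|^2\right]
\leq n-r+\sum_{i=1}^{k-1}\left(1-\frac{s_i^2}{s_k^2}\right)+\frac{\rho}{s_k^2}
=n-r+k-1+\frac{\rho-\rho_{k-1}}{s_k^2}.
\end{equation}

For achievability, consider the truncations
$T_j\triangleq\sum_{i=j+1}^r s_iX_iu_i$ of $AX$, $j=0,\ldots,r$. They satisfy
\begin{equation}
\label{eq:trunc}
\E\left[\|AX-T_j\|^2\right]=\rho_j
\qquad\text{and}\qquad
\E\left[\|X-g(T_j)\|^2\right]\geq n-r+j\quad\text{for every }g.
\end{equation}
Indeed, $AX-T_j=\sum_{i\leq j}s_iX_iu_i$ gives the equality. For the
inequality, each of the $n-r+j$ coordinates $X_i$ with $i\leq j$ or $i>r$ is
independent of $T_j$. It therefore contributes at least $1$ to the error,
because $\E[(X_i-c)^2]\geq1$ for every constant $c$.

If $\rho\geq\rho_r$, then $T_r=\mathbf{0}$ is a $\rho$-QR with privacy $n$.
Otherwise, write
\begin{equation}
\label{eq:kp}
\rho=\rho_{k-1}+p\,s_k^2,\qquad 1\leq k\leq r,\quad 0\leq p<1.
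\end{equation}
Using a coin independent of $X$, let $Z=T_k$ with probability $p$ and
$Z=T_{k-1}$ with probability $1-p$. Averaging~\eqref{eq:trunc} over the coin
shows that $\E\left[\|AX-Z\|^2\right]=\rho$ and that every $g$ has error at
least $n-r+k-1+p$, which is the right side of~\eqref{eq:converse}. In both
cases a $\rho$-QR attains one of the $r+1$ upper bounds, so $\pi(\rho)$ equals
the least of them.
\hfill$\blacksquare$

\medskip
\noindent\textit{Remark}: The optimality of the Gaussian scheme
in~\cite{Nages23} can be seen in the same way. With $k,p$ as
in~\eqref{eq:kp}, that scheme is $Z=T_k+s_kYu_k$, where
$Y=(1-p)X_k+\sqrt{p(1-p)}\,N$ and $N\sim\mathcal{N}(0,1)$ is independent of $X$.
The rv $X_k-Y$ has variance $p$, so $Z$ is a $\rho$-QR. It is also uncorrelated
with $Z$ and hence, by joint Gaussianity, independent of $Z$. Since $Y$ is a
function of $Z$, coordinate $k$ contributes at least $p$ to the error of any
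estimator. The $n-r+k-1$ omitted coordinates again contribute at least $1$
each.

\medskip
We end the section with a variant, not needed for Theorem~\ref{thm:main}, in
which a threshold takes the place of the coin; compare the threshold policies
in~\cite[Section II-D]{Massicot23}. For $\rho\geq\rho_r$, let
$Z_d=\mathbf{0}$. Otherwise, take $k,p$ from~\eqref{eq:kp} and choose, by
continuity, $\tau\geq0$ with
$\E\left[X_k^2\,\mathbf{1}(|X_k|\leq\tau)\right]=p$. Let $Z_d=T_k$ if
$|X_k|\leq\tau$, and $Z_d=T_{k-1}$ if not. Then
$\E\left[\|AX-Z_d\|^2\right]=\rho_{k-1}+ps_k^2=\rho$. Since $Z_d$ depends only
on $X_k,\ldots,X_r$, each of the other $n-r+k-1$ coordinates contributes at
least $1$ to the error of any estimator. Coordinate $k$ contributes at least
$p$, because $T_k$ is independent of $X_k$ and, by symmetry,
\[
\E\left[(X_k-c)^2\,\mathbf{1}(|X_k|\leq\tau)\right]
=p+c^2\,\mathbb{P}(|X_k|\leq\tau)\geq p
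\qquad\text{for every constant }c.
\]
Thus $\pi(\rho)$ is attained by a deterministic function $Z_d$ of $X$.

\section{Discussion}
\label{sec:discussion}

The weights $a_i$ have a simple meaning. The querier has two obvious guesses
for $X_i$, namely $0$ and $u_i^TZ/s_i$. Against the second, each unit of
$\rho$ that the user spends in direction $u_i$ buys $1/s_i^2$ units of error.
One must then optimize over the ways of dividing $\rho$, and separately rule
out overspending in a cheap direction. Averaging the two guesses caps the rate
in~\eqref{eq:convex} at $1/s_k^2$ in every direction, so neither task arises.
Moreover, $g_k$ does not depend on $P_{Z|X}$. With $k$ as in~\eqref{eq:kp}, or
with $g=\mathbf{0}$ when $\rho\geq\rho_r$, the querier can therefore guarantee
error at most $\pi(\rho)$ without knowing how the response was generated.

In~\cite[Section IV]{Nages23}, $\pi_t(\rho)$ denotes the largest privacy when
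the querier sees $t$ $\rho$-QRs that are conditionally independent given $X$,
and its rate of decay in $t$ is posed as a question. Under that definition
there is no decay. The querier can ignore all responses but one, so
$\pi_t(\rho)\leq\pi(\rho)$. On the other hand, $t$ copies of $Z_d$ are
conditionally independent given $X$, being functions of $X$, and they reveal
no more than one copy. Hence $\pi_t(\rho)=\pi(\rho)$ for every $t\geq1$.

Our proof relies on a single orthonormal basis that diagonalizes $A^TA$ and
also makes the coordinates of $X$ independent. For a general covariance matrix
such a basis need not exist. That case, like the other distance criteria and
the nonlinear functions proposed in~\cite{Nages23}, lies outside
Theorem~\ref{thm:main} and is not treated here.

\end{document}
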